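\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\EC}{\mathcal{E}}
\newcommand{\Fil}{\mathfrak{F}}
\newcommand{\VB}{V_{\max}}
\newcommand{\OV}{\overline{V}^t}
\newcommand{\BO}{\mathcal{O}}
\newcommand{\TO}{\widetilde{\mathcal{O}}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\hy}{\widehat{\boldsymbol{y}}}
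\newcommand{\reg}{\mathrm{Regret}}
\newcommand{\alg}{\texttt{SHADE}}

\title{Realizability Suffices: No-Regret Learning in Low-Rank Markov Games without Completeness or Joint-Action Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an agent in an unknown Markov game that competes with its best policy in hindsight, while adversarial opponents change their policies and reveal them after each episode. With general function approximation, the known guarantee \citep{zhan} needs Bellman completeness and a small eluder-type dimension over joint actions. We remove both requirements when the transitions have rank $d$. Given only a class that realizes the action-value functions, our algorithm has regret $\TO(d^3\sqrt{|\A|K})$ over $K$ episodes, up to horizon factors and logarithms of class sizes. Here $\A$ is the agent's own action set. The features are unknown, no model or feature class is given, and the opponents' action space may be infinite. The main tool is a spectral test: large eigenvalues of a non-symmetric matrix of sampled errors expose bias, and their eigenvectors are valid instruments for the data that produced them. We also prove that completeness cannot simply be deleted from the earlier guarantee: realizability and constant Bellman Evaluation Eluder dimension permit linear regret.
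\end{abstract}

\section{Introduction}

An agent that shares its environment with others would like to exploit their weaknesses without assuming that they cooperate. The usual formal goal is low regret against the best fixed policy in hindsight. In Markov games this is exponentially hard if only the opponents' actions are observed, but it is possible in tabular games if their policies are revealed after each episode \citep{liu22}. \citet{zhan} brought the positive result to large state spaces. Their algorithm, \texttt{DORIS}, runs exponential weights over policies and scores each policy by optimistic least squares.

That guarantee has two costs. First, it needs \emph{completeness}: the agent must know a small class containing the Bellman backup of every candidate value function, including the wrong ones. Adding candidates can destroy this property. Second, its complexity measure, the Bellman Evaluation Eluder (BEE) dimension, can be as large as the joint action space, even in a game of rank one.

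Single-agent theory suggests that more is possible. Low-rank MDPs are learnable under \emph{realizability} alone, which asks only that the true value function be among the candidates \citep{jiang,dong}. These methods repeat one roll-in policy many times and randomize the next action. Against an opponent, the agent can do neither. Each state distribution may occur only once, the value function to be estimated changes every episode, and the opponent need never try a given action. This raises the following question:

\begin{center}
\textbf{\textit{Is realizability enough for no-regret learning when an adversary controls both the data distribution and the policy being evaluated?}}
\end{center}

\paragraph{Our Contributions.}
First, we answer yes for all low-rank Markov games (Theorem~\ref{thm:main}). The regret has the optimal $\sqrt{|\A|K}$ dependence, up to logarithms, and the number of opponent actions does not appear. In self-play this gives coarse correlated equilibria at rate $\epsilon^{-2}$ with no factor of the joint action space (Corollary~\ref{cor:cce}). Second, we give a spectral test that controls adaptively chosen errors from one sample per distribution (Proposition~\ref{prop:spec}). Third, we separate rank from eluder dimension. Without completeness, low rank of the average Bellman errors suffices (Theorem~\ref{thm:rank}), while constant BEE dimension does not (Theorem~\ref{thm:lower}). All results are statistical. Like \texttt{DORIS}, our algorithms are not computationally efficient.

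\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and $P[u]=\E_{z\sim P}u(z)$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|v\|_\Lambda^2=v^*\Lambda v$. The symbol $\TO$ hides absolute constants and powers of $\log(dK)$, and $K\ge2$ throughout. A finite subset of an $m$-dimensional space has a \emph{barycentric spanner}: at most $m$ of its elements that express every element with coefficients in $[-1,1]$ \citep{awerbuch}.

\subsection{Related works}
\paragraph{Learning against an adversarial opponent.}
The closest works are \citet{liu22} and \citet{zhan}. We use their feedback model and their idea of exponential weights on optimistic policy values. Other results compete with weaker benchmarks: the Nash value, under completeness \citep{jin22}, or an empirical Nash value in tabular games \citep{liu26}.

\paragraph{Finding equilibria in self-play.}
\citet{ni} learn equilibria of low-rank games from a model class or a feature class. \citet{wang} and \citet{cui} avoid the joint action space under completeness conditions on marginal critics. These methods control all the agents.

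\paragraph{Learning without completeness.}
For one agent, realizability suffices under low Bellman rank \citep{jiang,dong}, and under low Bellman eluder dimension over roll-in distributions \citep{jin21}. Adversarial rewards have been treated in low-rank MDPs with a model or feature class \citep{zhao,liu24}. They have also been treated in bilinear classes, where one hypothesis must give a policy's value for every reward \citep{liu25a,liu25b}. In all these settings the learner alone determines the state-action distribution.

\paragraph{Techniques.}
Instrumental variables for temporal-difference errors go back to \citet{bradtke}. \citet{chen} showed that asymmetry removes bias from eigenvector estimates, and \citet{bordenave} bounded a spectral radius through $\det(I-\zeta N)$. Both assume independent noise entries. Our noise has arbitrary dependence within rows and adaptively chosen columns. We also use defensive forecasting \citep{vovk}, the optimistic weights and decoupling argument of \citet{zhang}, and coverability \citep{xie}.

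\section{Preliminaries}

\subsection{Markov Games}
We control one agent, the \emph{player}, with finite action set $\A$. All other agents form the \emph{opponent}, with joint action set $\B$. The sets $\B$ and $\SC$ (the states) are countable. An episode starts at a fixed $s_1$ and has $H$ steps. At step $h$, the triple $x_h=(s_h,a_h,b_h)$ gives the player reward $r_h(x_h)\ge0$, and $s_{h+1}\sim P_h(\cdot|x_h)$. Both $r_h$ and $P_h$ are unknown. For a pair of Markov policies $\pi=\mu\times\nu$, let $V_h^\pi$ and $Q_h^\pi$ be the player's value and action-value functions, bounded by $\VB$.

\begin{definition}[Low-rank game]
The game has rank $d$ if $P_h(s'|x)=\langle\phi_h(x),\psi_h(s')\rangle$ for every $h$, where $\phi_h$ takes values in $\mathbb R^d$ and $\psi_h$ is a vector of $d$ finite signed measures.
\end{definition}

The player knows $d$ but has no description of $\phi_h$ or $\psi_h$. Rewards need not be linear. Examples include linear games with hidden features and block games with $d$ latent states.

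\subsection{Decentralized Policy Learning}
In episode $t$ the player picks $\mu^t$ from a finite class $\Pi$ and the opponent simultaneously picks $\nu^t\in\Pi'$. The player observes the states, both actions and its own rewards, and afterwards $\nu^t$. With $\pi^t=\mu^t\times\nu^t$,
\[
\reg(K)=\max_{\mu\in\Pi}\sum_{t=1}^K\big(V_1^{\mu\times\nu^t}(s_1)-V_1^{\pi^t}(s_1)\big).
\]
An \emph{adaptive} opponent may use all past events and has a finite class $\Pi'$. An \emph{oblivious} opponent fixes an arbitrary sequence in advance, and we then set $\Pi'=\{\nu^1,\dots,\nu^K\}$. Our algorithms use only an upper bound on $|\Pi'|$, so one analysis covers both cases.

\subsection{Function Approximation}
The player has a finite class $\F=\F_1\times\dots\times\F_H$ of functions $\SC\times\A\times\B\to[0,\VB]$. We set $f_{H+1}=0$ and $f_h(s,\pi)=\E_{(a,b)\sim\pi_h(\cdot|s)}f_h(s,a,b)$.

\begin{assumption}[Realizability]\label{ass:real}
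For each $\pi\in\Pi\times\Pi'$, some $f^\pi\in\F$ satisfies $\max_h\|f_h^\pi-Q_h^\pi\|_\infty\le\VB/((d+2)K)$.
\end{assumption}

The tolerance allows $\F$ to be a cover of an infinite class. We write
\[
\iota=\log\big(KH|\F||\Pi||\Pi'|/\delta\big).
\]
In the algorithms and upper-bound proofs, rewards and values are divided by $2\VB$. For a transition $z=(x,r,s')$ at step $h$, the \emph{target} of $(f,\pi)$ is then
\[
y_h^{f,\pi}(z)=r+f_{h+1}(s',\pi)\in[0,1].
\]
With $z_h$ the transition at step $h$, telescoping gives
\begin{equation}\label{eq:tele}
f_1(s_1,\pi)-V_1^\pi(s_1)=\sum_{h=1}^H\E_\pi\big[f_h(x_h)-y_h^{f,\pi}(z_h)\big].
\end{equation}

\section{Algorithm: \alg}\label{sec:alg}

In a game of rank $d$, every $Q_h^\pi$ and the conditional mean of every target lie in the span of $r_h$ and the coordinates of $\phi_h$. This space is unknown, but its dimension is at most $m=d+1$. Our algorithm, \underline{S}pectral \underline{H}yperpolicy \underline{A}scent with \underline{DE}fensive forecasts (\alg), uses this fact in three ways.
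\begin{itemize}
\item \textbf{A dictionary of targets.} Each target is written as a combination of a few earlier targets plus a remainder. A spectral test keeps the remainders unbiased on average.
\item \textbf{Forecasts in place of regression.} No known class contains the conditional means of the dictionary. We forecast them anyway, accurately enough that every correct critic agrees with the forecasts.
\item \textbf{A hyperpolicy over policies and subspaces.} Each expert proposes a policy and a subspace spanned by $m$ members of $\F_h$ at each step. It is rewarded for optimism and penalized for disagreeing with the forecasts. The penalty removes the dependence on $\B$.
\end{itemize}
For a large absolute constant $c$, the parameters are
\begin{gather*}
M=1+\lceil m\log_2(1+4mK^3)\rceil,\qquad C=1+\sqrt M,\qquad p=cM\iota,\\
\gamma=\sqrt{Mp/K},\qquad\eta=\sqrt{p/(H^2M|\A|K)},\qquad
\N=\{\alpha\in(2KM)^{-1}\mathbb Z^M:\|\alpha\|\le1\}.
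\end{gather*}
We assume $K\ge4Mp$, since otherwise Theorem~\ref{thm:main} is trivial. Hence $\gamma\le1/2$ and $\eta\le1$. All unspecified choices follow fixed deterministic rules.

\subsection{The Spectral Test}
In round $t$ the test receives a function $u_t$ and a sample $z_t$. It keeps a list of inequalities and \emph{accepts} any function that satisfies them all. Its thresholds are
\[
J=\lceil9m\log(1+mK^2)\rceil,\qquad\beta_n=10^3\sqrt{np},\qquad\rho_n=2\sqrt J\beta_n.
\]

\begin{algorithm}[h]
\caption{Spectral test with parameters $(m,p)$}\label{alg:spec}
\begin{algorithmic}
\State Start with no inequalities and an empty epoch $I$.
\For{$t=1,\dots,K$}
\State Receive $(u_t,z_t)$ and add $t$ to $I$. Set $n=|I|$ and $L_{kj}=u_j(z_k)$ for $k,j\in I$.
\If{$L$ has an eigenvalue $\lambda\in\mathbb C$ with $|\lambda|\ge\rho_n$}
\State Take $w\in\mathbb C^I$ with $w^\top L=\lambda w^\top$ and $\|w\|_\infty=1$.
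\State Add the inequality $|\sum_{k\in I}w_ku(z_k)|\le\beta_n$ on functions $u$, and empty $I$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{The Critic}
Each step $h$ has its own copy of the following objects, and we drop the index $h$. From now on $z_k=(x_k,r_k,s_k')$ is the transition at this step in \emph{episode} $k$.

The critic keeps a spectral test and a \emph{dictionary} $\by=(y^1,\dots,y^M)$ of targets, where an empty slot is the zero function. A \emph{phase} is a maximal run of episodes between insertions into the dictionary. Let $T_t$ be the episodes before $t$ in the phase of $t$. In episode $k$ the critic forms a forecast $\hy_k\in[0,1]^M$ of $\by(z_k)$. For $f\in\F$ and $\alpha\in\N$, define
\[
\Delta_k(f,\alpha)=\frac{f_h(x_k)-\alpha^\top\hy_k}{C},\qquad
\varepsilon_k(\alpha)=\frac{\alpha^\top(\by(z_k)-\hy_k)}{C}.
\]
Both lie in $[-1,1]$, because $\|\alpha\|_1\le\sqrt M$.

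\begin{definition}[Codes and plausibility]\label{def:code}
In episode $t$, a vector $\alpha\in\N$ is a \emph{code} of $(f,\pi)$ at step $h$ if the \emph{remainder} $u=(y^{f,\pi}-\alpha^\top\by)/C$ is accepted by the spectral test and
\begin{equation}\label{eq:moment}
\sum_{k\in T_t}\Delta_k(f,\alpha)u(z_k)\le\frac14\sum_{k\in T_t}\Delta_k(f,\alpha)^2+4p.
\end{equation}
The pair $(f,\pi)$ is \emph{plausible} if, at every step, each of its codes has $\sum_{k\in T_t}\Delta_k(f,\alpha)^2\le48p$. A step with no code imposes no condition.
\end{definition}

\paragraph{Forecasts.}
The forecaster sees $x_k$ and a vector $\alpha_k\in\N$ supplied by the actor. It uses the following maps of $v\in[0,1]^M$:
\[
g_0(v)=-\frac{\gamma\alpha_k}{C},\qquad
g_{(f_h,\alpha)}(v)=\frac{(f_h(x_k)-\alpha^\top v)\,\alpha}{4C^2}\quad(f_h\in\F_h,\ \alpha\in\N).
\]
Each index $j$ has a weight $W_j$, reset to $1$ at the start of a phase. Put $G=\sum_jW_jg_j$. The forecast $\hy_k$ is a fixed point of $v\mapsto\mathrm{Proj}_{[0,1]^M}(v+G(v))$, which exists by Brouwer's theorem. Then
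\[
W_j\gets W_j\big(1+\langle g_j(\hy_k),\by(z_k)-\hy_k\rangle\big).
\]

\subsection{The Actor}
An \emph{expert} is a pair $e=(\mu,\Phi)$ in $\EC=\Pi\times\prod_h\F_h^m$. Its class $\F^\Phi$ consists of those $f\in\F$ for which each $f_h$ is within $1/K$, in sup norm, of $\theta^\top\Phi_h$ for some $\theta\in[-1,1]^m$.

\begin{algorithm}[h]
\caption{\alg}\label{alg:main}
\begin{algorithmic}
\State Let $q^1$ be uniform on $\EC$.
\For{$t=1,\dots,K$}
\State \textbf{Play:} draw $e^t=(\mu^t,\Phi^t)\sim q^t$, run $\mu^t$, and observe $\nu^t$.
\State \textbf{Evaluate} each $e=(\mu,\Phi)$, using the critic as it stood before episode $t$:
\State\quad Let $f^{t,e}$ maximize $f_1(s_1,\mu\times\nu^t)$ over $f\in\F^\Phi$ with $(f,\mu\times\nu^t)$ plausible.
\State\quad Let $\OV(e)$ be the maximum, or $0$ if there is no such $f$.
\State\quad At each step $h$, let $\alpha_h^{t,e}$ be a code of $(f^{t,e},\mu\times\nu^t)$, if there is one.
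\State \textbf{Update the critic} at each step $h$:
\State\quad Let $\alpha_t,u_t$ be the chosen code and remainder of $e^t$ (both $0$ if undefined).
\State\quad Form $\hy_t$, update the weights $W_j$, and give $(u_t,z_t)$ to the spectral test.
\State\quad Set $\Delta_{t,h}(e)=\Delta_t(f^{t,e},\alpha_h^{t,e})$ for every $e$ ($0$ if undefined).
\State\quad If $f^{t,e^t}$ exists and has no code, put its target in an empty slot, if any.
\State \textbf{Update the hyperpolicy:} with $\ell^t(e)=\frac1H\sum_h\Delta_{t,h}(e)^2$,
\State\quad $q^{t+1}(e)\propto q^t(e)\exp(\eta\OV(e)-\ell^t(e))$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees}

\subsection{Regret in Low-Rank Games}

\begin{theorem}[Main result]\label{thm:main}
In a game of rank $d$ satisfying Assumption~\ref{ass:real}, with probability at least $1-\delta$, \alg{} has
\[
\reg(K)\le\TO\Big(H\VB\,d^3\sqrt{|\A|K\iota}\Big).
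\]
This holds for adaptive and oblivious opponents. For an oblivious opponent, $|\Pi'|$ can be replaced by $K$ in $\iota$.
\end{theorem}

Section~\ref{sec:proof} gives the proof. It uses realizability only for the comparator policy. The factor $\sqrt{|\A|K}$ is necessary, since a Bernoulli bandit is a game with $H=d=2$ \citep{auer}. We make no claim that the power of $d$ is optimal.

\paragraph{Comparison with existing works.}
Theorems~1 and~2 of \citet{zhan} have the same dependence on $K$ and on the class sizes. They also require a known class containing all backups of $\F$, and they scale with the square root of the BEE dimension. Even under completeness they do not imply Theorem~\ref{thm:main}. For example, take $H=1$, zero reward, all pure opponent policies, and let $\F$ consist of $0$ and the indicators of single opponent actions. The BEE dimension is $|\B|$, while our bound depends only on $\log|\B|$. Conversely, their results cover some games that are not low-rank.

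\medskip
The main ingredient is the following guarantee, proved in Appendix~\ref{app:spec}.

\begin{proposition}[Spectral test]\label{prop:spec}
Let $\U$ be a finite set of functions into $[-1,1]$ and $\PC$ a finite set of distributions, such that the matrix $(P[u])_{P\in\PC,u\in\U}$ has rank at most $m$. For a filtration $(\Fil_t)$, let $(u_t,P_t)\in\U\times\PC$ be $\Fil_{t-1}$-measurable, and let $z_t$ be $\Fil_t$-measurable with conditional law $P_t$. There is an absolute constant $c_0$ such that, if
\[
p\ge c_0\big(m\log(mK)+\log(|\U||\PC|/\delta)\big),
\]
then with probability at least $1-\delta$ Algorithm~\ref{alg:spec} has both of these properties.
\begin{enumerate}
\item[(a)] Every $u\in\U$ with $\max_{P\in\PC}|P[u]|\le1/K$ is accepted at all times.
\item[(b)] If each $u_t$ is accepted just before round $t$, then $|\sum_{t=1}^KP_t[u_t]|\le\BO(m^2\log^2(mK)\sqrt{Kp})$.
\end{enumerate}
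\end{proposition}

\paragraph{Intuition.}
The cumulative bias is the trace of the low-rank matrix $(P_k[u_j])_{k,j}$. Its columns may all average to zero, so averaging past errors can miss the bias. Squaring past errors confuses bias with variance. A large trace, however, forces a large eigenvalue. Noise with martingale rows can have singular values of order $n$, but we show that its eigenvalues are only $\BO(\sqrt{np})$. Moreover, an eigenvector above this level obeys an Azuma-type bound, as though it had been chosen before the data.

\subsection{Self-Play Sample Complexity}
Consider $n$ agents with their own rewards, action sets $\A_i$, policy classes $\Pi_i$ and function classes $\F_i$. A distribution on $\prod_i\Pi_i$ is an $\epsilon$-coarse correlated equilibrium (CCE) if no agent $i$ gains more than $\epsilon$ by switching to a fixed policy in $\Pi_i$.

\begin{corollary}\label{cor:cce}
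Suppose the game has rank $d$, Assumption~\ref{ass:real} holds for every agent, and each runs \alg{} independently with confidence $\delta/n$. With probability at least $1-\delta$, the uniform distribution on the $K$ played profiles is an $\epsilon$-CCE for
\[
K=\TO\Big(\frac{H^2\VB^2d^6}{\epsilon^2}\max_i|\A_i|\Big(\log\frac{nH|\F_i|}{\delta}+\sum_{j=1}^n\log|\Pi_j|\Big)\Big).
\]
\end{corollary}
\begin{proof}
The largest gain of agent $i$ is its regret divided by $K$. Apply Theorem~\ref{thm:main} with $\Pi'=\prod_{j\ne i}\Pi_j$ and take a union bound.
\end{proof}

Joint actions can affect this bound only through the sizes of the classes.

\subsection{Rank versus Eluder Dimension}
Let $\mathsf E_h$ be the matrix of average Bellman errors $\E_{\pi'}[f_h-y_h^{f,\pi}]$ at step $h$. Its rows are indexed by $\pi'\in\Pi\times\Pi'$ and its columns by $(f,\pi)$. The roll-in BEE dimension at scale $\epsilon$ is the greatest length of a sequence of rows of one $\mathsf E_h$ with the following property. For some $\epsilon'\ge\epsilon$, each row has a \emph{witness} column whose entry exceeds $\epsilon'$ in absolute value, while the squares of its entries in the earlier rows sum to at most $\epsilon'^2$. This upper bounds the BEE dimension of \citet{zhan}.

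\begin{theorem}\label{thm:rank}
In any game where every $\mathsf E_h$ has rank at most $d$ and Assumption~\ref{ass:real} holds, some algorithm has $\reg(K)\le\TO(H\VB d^2\sqrt{K(d+\iota)})$ with probability at least $1-\delta$.
\end{theorem}

Low-rank transitions do not bound the rank of $\mathsf E_h$, so this does not imply Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
For every $K$ there are classes with $|\F|=16K$, $|\Pi|=8K$, $|\Pi'|=K$, and a family of games with $H=2$ and $\VB=1$, such that:
\begin{enumerate}
\item[(a)] every game is exactly realizable and has roll-in BEE dimension at most $35$ at all scales;
\item[(b)] every algorithm has expected regret at least $K/4$ in some game of the family, against an oblivious opponent whose policies are announced in advance.
\end{enumerate}
\end{theorem}

For a single agent, roll-in eluder dimension can replace rank without completeness \citep{jin21}. Against an adversary it cannot. Both theorems are proved in Appendix~\ref{app:sep}.

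\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Let $\Fil_{t-1}$ be generated by the first $t-1$ episodes together with $\nu^t$ and $e^t$. Let $\E_t$ denote expectation given the first $t-1$ episodes and $\nu^t$, but not $e^t$. Under $\E_t$, the objects $q^t$, $\OV$, $f^{t,e}$ and $\alpha_h^{t,e}$ are fixed and $e^t\sim q^t$.

At a given step, let $P_t$ be the law of $z_t$ under $\pi^t$. Let $\U$ contain all functions $(y-\sum_{i\le M}\alpha_iy^i)/C$, where $\alpha\in\N$ and each of $y,y^i$ is a target or zero. Let $\U'$ contain all functions $(f_h-y^{f,\pi})/C$. Then $\log|\U\cup\U'|=\BO(M\iota)$. Call $u$ \emph{null} if $|\E[u(z)\mid x]|\le1/K$ for every $x$.

\subsection{Step 1: Prove Optimism}

\begin{lemma}\label{lem:fore}
At each step, for all $t$, $f$ and $\alpha$,
\[
\sum_{k\in T_t}\Delta_k(f,\alpha)\varepsilon_k(\alpha)\le\frac14\sum_{k\in T_t}\Delta_k(f,\alpha)^2+4p.
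\]
Over any phase of length $n$, we also have $-\sum_k\varepsilon_k(\alpha_k)\le\gamma n+p/\gamma$.
\end{lemma}
\begin{proof}
The fixed point satisfies $\langle G(\hy_k),v-\hy_k\rangle\le0$ for all $v\in[0,1]^M$. Taking $v=\by(z_k)$ shows that $\sum_jW_j$ never increases within a phase. Hence $W_j\le1+|\F_h||\N|\le e^p$. The multipliers of the weights are $1+\frac14\Delta_k(f,\alpha)\varepsilon_k(\alpha)$ and $1-\gamma\varepsilon_k(\alpha_k)$. Take logarithms, and use $|\varepsilon_k|\le1$ and $\log(1+s)\ge s-s^2$ for $|s|\le1/2$.
\end{proof}

\begin{lemma}\label{lem:good}
With probability at least $1-\delta/2$, the following hold at every step.
\begin{enumerate}
\item[(a)] Every null $u\in\U$ is always accepted, and $|\sum_tP_t[u_t]|\le\TO(m^2\sqrt{Kp})$.
\item[(b)] Inequality \eqref{eq:moment} holds for all $t$, $f$, $\alpha$ and all null $u\in\U\cup\U'$.
\end{enumerate}
\end{lemma}
\begin{proof}
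The conditional means of functions in $\U$ lie in an $m$-dimensional space. Each $u_t$ is $\Fil_{t-1}$-measurable, and is either an accepted remainder or zero. So (a) follows from Proposition~\ref{prop:spec}, with $\PC$ the transition laws under $\Pi\times\Pi'$.

For (b), fix $u,f,\alpha$ and an interval of episodes. The value $\Delta_k=\Delta_k(f,\alpha)$ is determined by $\Fil_{k-1}$ and $x_k$. Put $\xi_k=u(z_k)-\E[u\mid x_k]$. By Hoeffding's lemma, $\exp(\frac12\sum\Delta_k\xi_k-\frac18\sum\Delta_k^2)$ has expectation at most one. Thus $\sum\Delta_k\xi_k\le\frac14\sum\Delta_k^2+2p$ except with probability $e^{-p}$. The conditional means add at most $1$. A union bound over steps, intervals, $u$, $f$ and $\alpha$ finishes the proof.
\end{proof}

We work on this event from now on.

\begin{lemma}\label{lem:opt}
For every $\mu\in\Pi$ there is an expert $e^*=(\mu,\Phi)$ with $\OV(e^*)\ge V_1^{\mu\times\nu^t}(s_1)-1/K$ for all $t$.
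\end{lemma}
\begin{proof}
After normalization, the tolerance in Assumption~\ref{ass:real} is $1/(2(m+1)K)$. Take a barycentric spanner of $\{Q_h^{\mu\times\nu}:\nu\in\Pi'\}$. Let $\Phi_h$ list approximations of its elements from $\F_h$, padded to length $m$. For $\pi=\mu\times\nu^t$ we then have $f^\pi\in\F^\Phi$, and $u'=(f_h^\pi-y^{f^\pi,\pi})/C$ is null.

Let $\alpha$ be any code of $(f^\pi,\pi)$, with remainder $u$. For $k\in T_t$,
\[
\Delta_k(f^\pi,\alpha)=u'(z_k)+u(z_k)+\varepsilon_k(\alpha).
\]
Multiply by $\Delta_k=\Delta_k(f^\pi,\alpha)$ and sum. Bound the three terms by Lemma~\ref{lem:good}(b), by \eqref{eq:moment} and by Lemma~\ref{lem:fore}. This gives $\sum\Delta_k^2\le\frac34\sum\Delta_k^2+12p$, so $(f^\pi,\pi)$ is plausible. Hence $\OV(e^*)\ge f_1^\pi(s_1,\pi)$.
\end{proof}

\subsection{Step 2: Bound the Estimation Error}

\begin{lemma}\label{lem:dict}
Each dictionary receives fewer than $M$ targets. In particular it is never full, and there are at most $M$ phases at each step.
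\end{lemma}
\begin{proof}
Take a barycentric spanner of the conditional means of all targets. Let $\theta(y)\in[-1,1]^m$ be the coordinates of a target $y$. Put $\tau=1/(2K\sqrt m)$ and $\Lambda=\tau^2I+\sum_i\theta(y^i)\theta(y^i)^\top$, summed over the filled slots.

Suppose $\theta=\theta(y)$ has $\|\theta\|_{\Lambda^{-1}}\le1$. Set $\alpha_i=\theta(y^i)^\top\Lambda^{-1}\theta$ on filled slots and $\alpha_i=0$ elsewhere. Then
\[
\theta-\sum_i\alpha_i\theta(y^i)=\tau^2\Lambda^{-1}\theta,\qquad
\|\alpha\|^2+\tau^2\|\Lambda^{-1}\theta\|^2=\|\theta\|_{\Lambda^{-1}}^2\le1.
\]
So the conditional mean of $y-\alpha^\top\by$ is at most $\tau\sqrt m=1/(2K)$ in absolute value. Rounding $\alpha$ toward zero into $\N$ adds at most $1/(2K)$. The remainder is null, so the rounded vector is a code by Lemma~\ref{lem:good}.

A target with no code therefore has $\|\theta\|_{\Lambda^{-1}}>1$, and inserting it at least doubles $\det\Lambda$. The claim follows because $\det(\Lambda/\tau^2)\le(1+4mK^3)^m$ throughout.
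\end{proof}

The next lemma is the only place where an action set enters.

\begin{lemma}\label{lem:dec}
For all $t$ and $h$,
\[
\big(\E_t|\Delta_{t,h}(e^t)|\big)^2\le(M+1)d|\A|\;\E_t\sum_eq^t(e)\Delta_{t,h}(e)^2.
\]
\end{lemma}
\begin{proof}
For $e=(\mu,\Phi)$, let $\omega_e$ be the law of the triple $x$ at step $h$ under $\mu\times\nu^t$. The state marginals lie in a space of dimension at most $d$. Using a barycentric spanner, all of them are bounded pointwise by the sum of at most $d$ of them. The opponent's policy is the same for every $e$, and $\sum_b\nu_h^t(b|s)=1$. Hence
\begin{equation}\label{eq:cover}
\sum_x\max_e\omega_e(x)\le d|\A|.
\end{equation}

Let $\hy(x,e')$ be the forecast made if $e'$ is drawn and $x$ is reached. In that case $\Delta_{t,h}(e)=\langle a_e(x),v_{e'}(x)\rangle$, where
\[
a_e(x)=\big(f_h^{t,e}(x),-\alpha_h^{t,e}\big)/C,\qquad v_{e'}(x)=\big(1,\hy(x,e')\big)\in\mathbb R^{M+1},
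\]
and $a_e=0$ if $e$ has no code. Put $\Sigma_x=\sum_eq^t(e)\omega_e(x)v_e(x)v_e(x)^\top$. When $\omega_e(x)>0$, the vector $v_e(x)$ lies in the range of $\Sigma_x$. With $\Sigma_x^+$ the pseudoinverse, Cauchy--Schwarz gives
\begin{align*}
\E_t|\Delta_{t,h}(e^t)|
&\le\sum_{x,e}q^t(e)\omega_e(x)\|v_e(x)\|_{\Sigma_x^+}\|a_e(x)\|_{\Sigma_x}\\
&\le\Big(\sum_{x,e}q^t(e)\omega_e(x)^2\|v_e(x)\|_{\Sigma_x^+}^2\Big)^{1/2}
\Big(\sum_{x,e}q^t(e)\|a_e(x)\|_{\Sigma_x}^2\Big)^{1/2}.
\end{align*}
The first sum is at most $\sum_x\max_e\omega_e(x)\,\mathrm{rank}(\Sigma_x)\le(M+1)d|\A|$ by \eqref{eq:cover}. The second equals $\E_t\sum_eq^t(e)\Delta_{t,h}(e)^2$.
\end{proof}

Let $\Gamma=\sum_t\langle q^t,\ell^t\rangle$ be the total penalty of the hyperpolicy.

\begin{lemma}\label{lem:est}
Outside a further event of probability $\delta/2$,
\[
\sum_{t=1}^K\big(\langle q^t,\OV\rangle-V_1^{\pi^t}(s_1)\big)
\le\TO\big(HCm^2\sqrt{Kp}\big)+HC\sqrt{2(M+1)d|\A|K(\Gamma+p)}.
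\]
\end{lemma}
\begin{proof}
We use Azuma's inequality $\BO(H)$ times on sequences bounded by a constant. Each use costs $\BO(\sqrt{Kp})$ and fails with probability at most $e^{-p}$.

First replace $\langle q^t,\OV\rangle$ by $\OV(e^t)$. Episodes where $f^{t,e^t}$ does not exist have $\OV(e^t)=0$ and contribute at most zero. For the others, write $f=f^{t,e^t}$. By \eqref{eq:tele} and Azuma's inequality, it suffices to bound the sum of $f_h(x_t)-y^{f,\pi^t}(z_t)$ over episodes and steps.

At each step, the episodes with no code contribute at most $M$, by Lemma~\ref{lem:dict}. In the remaining episodes,
\begin{equation}\label{eq:split}
f_h(x_t)-y^{f,\pi^t}(z_t)=C\big(\Delta_{t,h}(e^t)-\varepsilon_t(\alpha_t)-u_t(z_t)\big).
\end{equation}
The right side is zero in all other episodes, so we may sum it over all $t$. Lemmas~\ref{lem:fore} and~\ref{lem:dict} give $-\sum_t\varepsilon_t(\alpha_t)\le\gamma K+Mp/\gamma=2\sqrt{MKp}$. Lemma~\ref{lem:good}(a) and Azuma's inequality give $-\sum_tu_t(z_t)\le\TO(m^2\sqrt{Kp})$.

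For the first term of \eqref{eq:split}, Azuma's inequality, Lemma~\ref{lem:dec} and Cauchy--Schwarz give
\[
\sum_{t,h}|\Delta_{t,h}(e^t)|\le\BO(H\sqrt{Kp})+H\Big((M+1)d|\A|K\sum_t\E_t\langle q^t,\ell^t\rangle\Big)^{1/2}.
\]
Finally, $\E e^{-Z}\le e^{-\E Z/2}$ for $Z\in[0,1]$. Applying this conditionally and using Markov's inequality, $\sum_t\E_t\langle q^t,\ell^t\rangle\le2(\Gamma+p)$ except with probability $e^{-p}$.
\end{proof}

\subsection{Step 3: Bound the Regret}

\begin{lemma}\label{lem:pen}
Every expert $e=(\mu,\Phi)$ has $\sum_t\ell^t(e)\le\BO(M^2p\log K)$.
\end{lemma}
\begin{proof}
Fix a step and a phase. Put $v_k=(\Phi_h(x_k),\hy_k)\in[0,1]^{m+M}$ and $\Lambda_t=I+\sum_{k\in T_t}v_kv_k^\top$. Suppose $f=f^{t,e}$ has the chosen code $\alpha$. Since $f\in\F^\Phi$, there is $a=(\theta,-\alpha)/C$ with $\|a\|\le1$ and $|\Delta_k(f,\alpha)-\langle a,v_k\rangle|\le1/K$ for all $k$. Plausibility gives $\|a\|_{\Lambda_t}^2=\BO(p)$. Therefore
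\[
\Delta_{t,h}(e)^2\le\BO(p)\min\big\{1,\|v_t\|_{\Lambda_t^{-1}}^2\big\}+2/K^2.
\]
Use $\min\{1,s\}\le2\log(1+s)$ and telescope $\log\det\Lambda_t$. The minima sum to at most $2(m+M)\log(1+K)$ over the phase. Now sum over at most $M$ phases and average over steps.
\end{proof}

Since $\OV,\ell^t\in[0,1]$ and $\eta\le1$, we have $\exp(\eta\OV-\ell^t)\le1+\eta\OV+\eta^2-\ell^t/2$. Compare the total unnormalized weight with the weight of the expert $e^*$ that Lemma~\ref{lem:opt} assigns to the best policy in hindsight:
\[
\sum_t\OV(e^*)-\sum_t\langle q^t,\OV\rangle\le\eta K+\frac{\log|\EC|+\sum_t\ell^t(e^*)}{\eta}-\frac{\Gamma}{2\eta}.
\]
Here $\log|\EC|=\log|\Pi|+m\log|\F|\le p$. The last term in Lemma~\ref{lem:est} is at most
\[
\frac{\Gamma+p}{2\eta}+\eta H^2C^2(M+1)d|\A|K.
\]
When we add the two bounds, $\Gamma$ cancels. With Lemmas~\ref{lem:opt} and~\ref{lem:pen},
\[
\reg(K)\le\TO\Big(\frac{M^2p}{\eta}+\eta H^2M^3|\A|K+HM^{5/2}\sqrt{Kp}\Big)=\TO\big(HM^{5/2}\sqrt{|\A|Kp}\big).
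\]
Substitute $p=cM\iota$ and $M=\TO(d)$, and multiply by $2\VB$. This proves Theorem~\ref{thm:main}.\qed

\section{Conclusion}
In low-rank Markov games with revealed policies, realizability is enough for $\sqrt K$ regret, and only the player's own actions need to be counted. For eluder-type measures the corresponding statement is false. The optimal power of $d$ remains open, as does an implementation through optimization oracles.

\begin{thebibliography}{99}\small
\bibitem[Auer et~al.(2002)]{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
\bibitem[Awerbuch and Kleinberg(2008)]{awerbuch} B.~Awerbuch, R.~Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. Syst. Sci.}, 2008.
\bibitem[Bordenave et~al.(2022)]{bordenave} C.~Bordenave, D.~Chafa\"i, D.~Garc\'ia-Zelada. Convergence of the spectral radius of a random matrix through its characteristic polynomial. \emph{Probab. Theory Relat. Fields}, 2022.
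\bibitem[Bradtke and Barto(1996)]{bradtke} S.~Bradtke, A.~Barto. Linear least-squares algorithms for temporal difference learning. \emph{Machine Learning}, 1996.
\bibitem[Chen et~al.(2021)]{chen} Y.~Chen, C.~Cheng, J.~Fan. Asymmetry helps: Eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices. \emph{Ann. Statist.}, 2021.
\bibitem[Cui et~al.(2023)]{cui} Q.~Cui, K.~Zhang, S.~Du. Breaking the curse of multiagents in a large state space: RL in Markov games with independent linear function approximation. \emph{COLT}, 2023.
\bibitem[Dong et~al.(2020)]{dong} K.~Dong, J.~Peng, Y.~Wang, Y.~Zhou. $\sqrt n$-regret for learning in Markov decision processes with function approximation and low Bellman rank. \emph{COLT}, 2020.
\bibitem[Jiang et~al.(2017)]{jiang} N.~Jiang, A.~Krishnamurthy, A.~Agarwal, J.~Langford, R.~Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. \emph{ICML}, 2017.
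\bibitem[Jin et~al.(2021)]{jin21} C.~Jin, Q.~Liu, S.~Miryoosefi. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. \emph{NeurIPS}, 2021.
\bibitem[Jin et~al.(2022)]{jin22} C.~Jin, Q.~Liu, T.~Yu. The power of exploiter: Provable multi-agent RL in large state spaces. \emph{ICML}, 2022.
\bibitem[Liu et~al.(2022)]{liu22} Q.~Liu, Y.~Wang, C.~Jin. Learning Markov games with adversarial opponents: Efficient algorithms and fundamental limits. arXiv:2203.06803.
\bibitem[Liu et~al.(2024)]{liu24} H.~Liu, Z.~Mhammedi, C.-Y.~Wei, J.~Zimmert. Beating adversarial low-rank MDPs with unknown transition and bandit feedback. arXiv:2411.06739.
\bibitem[Liu et~al.(2025a)]{liu25a} H.~Liu, C.-Y.~Wei, J.~Zimmert. Decision making in hybrid environments: A model aggregation approach. arXiv:2502.05974.
\bibitem[Liu et~al.(2025b)]{liu25b} H.~Liu, C.-Y.~Wei, J.~Zimmert. An improved model-free decision-estimation coefficient with applications in adversarial MDPs. arXiv:2510.08882.
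\bibitem[Liu et~al.(2026)]{liu26} J.~Liu, H.~Luo, L.~Ratliff, Z.~Zhang. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649.
\bibitem[Ni et~al.(2023)]{ni} C.~Ni, Y.~Song, X.~Zhang, Z.~Ding, C.~Jin, M.~Wang. Representation learning for low-rank general-sum Markov games. \emph{ICLR}, 2023.
\bibitem[Rio(2009)]{rio} E.~Rio. Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoret. Probab.}, 2009.
\bibitem[Vovk et~al.(2005)]{vovk} V.~Vovk, A.~Takemura, G.~Shafer. Defensive forecasting. \emph{AISTATS}, 2005.
\bibitem[Wang et~al.(2023)]{wang} Y.~Wang, Q.~Liu, Y.~Bai, C.~Jin. Breaking the curse of multiagency: Provably efficient decentralized multi-agent RL with function approximation. arXiv:2302.06606.
\bibitem[Xie et~al.(2023)]{xie} T.~Xie, D.~Foster, Y.~Bai, N.~Jiang, S.~Kakade. The role of coverage in online reinforcement learning. \emph{ICLR}, 2023.
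\bibitem[Zhan et~al.(2022)]{zhan} W.~Zhan, J.~D.~Lee, Z.~Yang. Decentralized optimistic hyperpolicy mirror descent: Provably no-regret learning in Markov games. arXiv:2206.01588.
\bibitem[Zhang(2022)]{zhang} T.~Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. \emph{SIAM J. Math. Data Sci.}, 2022.
\bibitem[Zhao et~al.(2023)]{zhao} C.~Zhao, R.~Yang, B.~Wang, X.~Zhang, S.~Li. Learning adversarial low-rank Markov decision processes with unknown transition and full-information feedback. arXiv:2311.07876.
\end{thebibliography}

\appendix
\section{Proof of Proposition~\ref{prop:spec}}\label{app:spec}

No game appears in this appendix, and its notation is local. Fix a deterministic interval of rounds and renumber it $1,\dots,n$. For a bounded complex function $v$, put $\xi_k(v)=v(z_k)-P_k[v]$ and $\xi(v)=(\xi_k(v))_{k\le n}$. Define the noise matrix and its resolvent by
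\[
N_{kj}=\xi_k(u_j),\qquad G(\zeta)=(I-\zeta N)^{-1}.
\]
Note that $\|N\|\le2n$ and $\|\xi(u)\|\le2\sqrt n$ for $u\in\U$. A \emph{probe} is a complex sequence $b$ such that $b_k$ is $\Fil_{k-1}$-measurable and $|b_k|\le1$.

\subsection{An Azuma Inequality for the Resolvent}

We use the following inequality of \citet{rio}: real martingale differences satisfy $\|\sum_kd_k\|_p^2\le(p-1)\sum_k\|d_k\|_p^2$ for $p\ge2$. For complex differences it holds with $2p$ in place of $p-1$, by treating real and imaginary parts separately.

\begin{lemma}\label{lem:res}
Let $\mathsf B$ be a finite set of probes and $p\ge\max\{2,\log(n|\U|)\}$. Except with probability $\BO(n^8)(|\mathsf B|+|\PC|+n)e^{-p}$, the following holds for all complex $|\zeta|\le1/\beta_n$. The matrix $G(\zeta)$ exists, $\|G(\zeta)\|\le4n$, and
\[
|b^\top G(\zeta)\xi(u)|\le201\sqrt{np}\qquad\text{for all }b\in\mathsf B,\ u\in\U.
\]
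\end{lemma}

\begin{proof}
First fix $\zeta\ne0$ in the disc and put $a=|\zeta|\sqrt{np}\le10^{-3}$.

\emph{A truncated recursion.} Let $\kappa(s)=1/(1-s)$ for $|s|\le1/2$ and $\kappa(s)=1$ otherwise. Then $|\kappa|\le2$ and $|\kappa(s)-1|\le2|s|$. For $u\in\U$, define $c_t(u)\in\mathbb C^t$, starting from the empty vector, by
\begin{align*}
v_t^u&=u+\sum_{k<t}c_{t-1,k}(u)\,u_k,\qquad
\chi_t=\mathbf 1\Big\{\max_{u\in\U}\|v_t^u\|_{L^p(P_t)}\le2\Big\},\\
\gamma_t(u)&=\chi_t\,\zeta\,\xi_t(v_t^u)\,\kappa\big(\zeta\xi_t(v_t^{u_t})\big),\\
c_t(u)&=\big(c_{t-1}(u)+\gamma_t(u)c_{t-1}(u_t),\ \gamma_t(u)\big).
\end{align*}
Thus $v_{t+1}^u=v_t^u+\gamma_t(u)v_t^{u_t}$, and $v_t^u$ and $\chi_t$ are $\Fil_{t-1}$-measurable.

Call the run \emph{regular} if $\chi_t=1$ and $|\zeta\xi_t(v_t^{u_t})|\le1/2$ for all $t$. In a regular run,
\[
c_{t,k}(u)=\zeta\xi_k(v_{t+1}^u)\qquad(k\le t).
\]
For $k<t$ this follows by induction and linearity. For $k=t$ it is the identity $\gamma_t(u)(1-\zeta\xi_t(v_t^{u_t}))=\zeta\xi_t(v_t^u)$. At $t=n$ it reads $(I-\zeta N)c_n(u)=\zeta\xi(u)$. Let $R$ be the matrix with columns $c_n(u_1),\dots,c_n(u_n)$. Then $(I-\zeta N)R=\zeta N$. So in a regular run $G(\zeta)$ exists, and
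\begin{equation}\label{eq:ident}
G(\zeta)=I+R,\qquad c_n(u)=\zeta G(\zeta)\xi(u).
\end{equation}

\emph{Moments.} This part does not assume regularity. Given $\Fil_{t-1}$, the variable $\gamma_t(u)$ has $L^p$ norm at most $8|\zeta|$. Since $\xi_t(v_t^u)$ is conditionally centered,
\[
\big|\E[\gamma_t(u)\mid\Fil_{t-1}]\big|\le2\chi_t|\zeta|^2\,\E\big[|\xi_t(v_t^u)\xi_t(v_t^{u_t})|\ \big|\ \Fil_{t-1}\big]\le8|\zeta|^2.
\]
For a probe $b$, let $D_t(u)=\sum_{k\le t}b_kc_{t,k}(u)$ and $D_b^*=\max_{t\le n,u\in\U}|D_t(u)|$. These are bounded random variables, and
\[
D_t(u)=D_{t-1}(u)+\gamma_t(u)\big(b_t+D_{t-1}(u_t)\big).
\]
The last factor is $\Fil_{t-1}$-measurable and has modulus at most $1+D_b^*$. Split $\gamma_t(u)$ into its conditional mean and a centered part, whose conditional $L^p$ norm is at most $16|\zeta|$. Rio's inequality gives
\[
\|D_t(u)\|_p\le\big(16|\zeta|\sqrt{2np}+8n|\zeta|^2\big)(1+\|D_b^*\|_p)\le24a(1+\|D_b^*\|_p).
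\]
Taking the maximum over $t$ and $u$ inside the norm costs a factor $(n|\U|)^{1/p}\le e$. Hence $\|D_b^*\|_p\le66a(1+\|D_b^*\|_p)$, and so
\begin{equation}\label{eq:mom}
\|D_b^*\|_p\le71a,\qquad\Pr(D_b^*>200a)\le e^{-p}.
\end{equation}

\emph{Regularity.} For a fixed point $z$, the sequence $b_k=u_k(z)$ is a probe, and its $D_{t-1}(u)$ equals $v_t^u(z)-u(z)$. Fix $P\in\PC$ and integrate the $p$-th moment bound in \eqref{eq:mom} over $z\sim P$. By Markov's inequality, $\max_{t,u}\|v_t^u-u\|_{L^p(P)}\le200a\le1$ except with probability $e^{-p}$. So all $\chi_t$ equal $1$ except with probability $|\PC|e^{-p}$. Also,
\[
\Pr\big(\chi_t=1,\ |\zeta\xi_t(v_t^{u_t})|>1/2\big)\le(8|\zeta|)^p\le e^{-p}.
\]
The run is therefore regular except with probability $(|\PC|+n)e^{-p}$.

Apply \eqref{eq:mom} to the probes in $\mathsf B$ and to the $n$ coordinate vectors. By \eqref{eq:ident}, the former give $|b^\top G(\zeta)\xi(u)|\le200\sqrt{np}$. The latter give $|R_{kj}|\le1$, so $\|G(\zeta)\|\le2n$.

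\emph{Uniformity in $\zeta$.} Take a union bound over a $1/(32n^4)$-net of the disc consisting of $\BO(n^8)$ nonzero points. Let $\zeta_0$ be the net point nearest to $\zeta$. Since $|\zeta-\zeta_0|\|N\|\|G(\zeta_0)\|\le1/2$, the Neumann series shows that $G(\zeta)$ exists and has norm at most $4n$. The difference $G(\zeta)-G(\zeta_0)=(\zeta-\zeta_0)G(\zeta)NG(\zeta_0)$ has norm at most $1/(2n)$. It changes $b^\top G\xi(u)$ by at most $1$.
\end{proof}

\subsection{Eigenvectors and Traces}

A barycentric spanner of the rows of $(P[u])$ gives a factorization $P[u]=X(P)^\top Y(u)$ with $X(P),Y(u)\in[-1,1]^m$. Let $X$ and $Y$ be the $n\times m$ matrices with rows $X(P_k)^\top$ and $Y(u_k)^\top$. Then $L=XY^\top+N$.

Take a $1/(8mn^2)$-net, in sup norm, of $\{x\in\mathbb C^m:\|x\|_\infty\le n\}$. For each net point $x$, form the probe whose $k$-th entry is the projection of $x^\top Y(u_k)$ onto the unit disc. These probes form a set $\mathsf B$ with $\log|\mathsf B|=\BO(m\log(mK))$. By the choice of $p$, the conclusion of Lemma~\ref{lem:res} holds on all intervals of $[K]$ at once with probability at least $1-\delta$. The rest of the proof is deterministic on this event, so it applies to the random epochs of the algorithm.

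\begin{lemma}\label{lem:eig}
Suppose $w^\top L=\lambda w^\top$, $\|w\|_\infty=1$ and $|\lambda|\ge\beta_n$. Put $x=X^\top w/\lambda$. Then for every $u\in\U$,
\[
\Big|\sum_kw_ku(z_k)-\lambda x^\top Y(u)\Big|=|w^\top\xi(u)|\le\beta_n/2.
\]
\end{lemma}
\begin{proof}
The equality follows from the definitions. Put $\zeta=1/\lambda$ and $b=Yx$. The eigenvector equation becomes $w^\top(I-\zeta N)=b^\top$, so $w^\top\xi(u)=b^\top G(\zeta)\xi(u)$.

Let $s=\max\{1,\|b\|_\infty\}$. Since $\|x/s\|_\infty\le n$ and $\|b/s\|_\infty\le1$, some probe in $\mathsf B$ is within $1/(8n^2)$ of $b/s$ in every entry. Substituting it changes $(b/s)^\top G(\zeta)\xi(u)$ by at most $1$. Hence
\[
|w^\top\xi(u)|\le202s\sqrt{np}=0.202\,s\beta_n\qquad(u\in\U).
\]
But $b_j=w_j-\zeta w^\top\xi(u_j)$, so $s\le1+0.202s$. Thus $s\le2$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:trace}
If all eigenvalues of $L$ have modulus less than $\rho_n$, then $|\sum_{k\le n}P_k[u_k]|\le2\rho_nm\log(1+4n^2)$.
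\end{lemma}
\begin{proof}
On the disc $|\zeta|\le1/\rho_n$, the function
\[
F(\zeta)=\frac{\det(I-\zeta L)}{\det(I-\zeta N)}=\det\big(I-\zeta G(\zeta)XY^\top\big)
\]
is analytic and has no zeros. The matrix $\zeta G(\zeta)XY^\top$ has rank at most $m$ and norm at most $4n^2$. So the branch $g=\log F$ with $g(0)=0$ satisfies $\mathrm{Re}\,g\le m\log(1+4n^2)$. Carath\'eodory's inequality states that $|g'(0)|\le2A/r$ if $g(0)=0$ and $\mathrm{Re}\,g\le A$ on the disc of radius $r$. Finally, $g'(0)=-\mathrm{tr}(XY^\top)=-\sum_kP_k[u_k]$.
\end{proof}

\subsection{Completing the Proof}

If $\max_P|P[u]|\le1/K$, Lemma~\ref{lem:eig} gives $|\sum_kw_ku(z_k)|\le\beta_n/2+1\le\beta_n$ for each added inequality. This proves (a).

For (b), we first show that fewer than $J$ inequalities are added. Let $x_i$ be the vector from Lemma~\ref{lem:eig} for the $i$-th inequality, whose epoch has length $n_i$. Every $u\in\U$ accepted afterwards has
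\[
|x_i^\top Y(u)|\le2\beta_{n_i}/\rho_{n_i}=1/\sqrt J.
\]
That epoch contains a round $t$ with $|w_t|=1$. Since $\sum_kw_ku_t(z_k)=\lambda w_t$, the vector $Y_i=Y(u_t)$ has $|x_i^\top Y_i|\ge1/2$. This $u_t$ satisfies all earlier inequalities.

Suppose $J$ inequalities are added, and put $\Lambda_j=I/m+\sum_{i<j}x_ix_i^*$. For $j\le J$ we have $\|Y_j\|_{\Lambda_j}^2\le2$, so Cauchy--Schwarz gives $\|x_j\|_{\Lambda_j^{-1}}^2\ge1/8$. Also $\sum_i\|x_i\|^2\le m\sum_in_i^2\le mK^2$. Therefore
\[
(9/8)^J\le\det(m\Lambda_{J+1})\le(1+mK^2)^m.
\]
This contradicts the definition of $J$, because $9\log(9/8)>1$.

So there are at most $J$ epochs. Remove from each the round, if any, in which an inequality was added. Lemma~\ref{lem:trace} applies to each nonempty interval that remains. Since $\sum_i\sqrt{n_i}\le\sqrt{JK}$,
\[
\Big|\sum_{t=1}^KP_t[u_t]\Big|\le J+2m\log(1+4K^2)\sum_i\rho_{n_i}=\BO\big(Jm\log K\sqrt{Kp}\big).
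\]
This proves (b).\qed

\section{Proofs of Theorem~\ref{thm:rank} and Theorem~\ref{thm:lower}}\label{app:sep}

\subsection{Proof of Theorem~\ref{thm:rank}}
Run one spectral test per step, with $m=d$ and $p=c(d\log(dK)+\iota)$. For $\pi=\mu\times\nu^t$, let $\OV(\mu)$ be the maximum of $f_1(s_1,\pi)$ over those $f\in\F$ whose $H$ errors $f_h-y_h^{f,\pi}$ are accepted before episode $t$. Give the tests the errors of the maximizer for $\mu^t$. If there is no such $f$, use zero for both the value and the errors. Draw $\mu^t$ by exponential weights on the past values $\overline V^k$, with rate $\sqrt{\log|\Pi|/K}$.

By Proposition~\ref{prop:spec}(a), the errors of $f^\pi$ are accepted, so $\OV(\mu)\ge V_1^\pi(s_1)-1/K$. The standard exponential-weights bound and Azuma's inequality give $\max_\mu\sum_t(\OV(\mu)-\OV(\mu^t))=\BO(\sqrt{K\iota})$. By \eqref{eq:tele} and Proposition~\ref{prop:spec}(b), $\sum_t(\OV(\mu^t)-V_1^{\pi^t}(s_1))\le\TO(Hd^2\sqrt{Kp})$. Add these bounds and multiply by $2\VB$.\qed

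\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The games.}
Let $N=8K$, $\A=[N]$ and $\B=[K]$. Policy $\mu_i$ plays $i$ at both steps, and $\nu_b$ plays $b$ at both steps. A game is indexed by $\sigma\in[N]$ and signs $\epsilon_{i,b}\in\{\pm1\}$. The first step gives no reward. Actions $(a,b)$ lead to a state $(a,y)$, where $y\in\{0,1\}^N$ has independent coordinates with means
\[
m_i(a,b)=\begin{cases}1/2&\text{if }i=\sigma,\\0&\text{if }i=a\ne\sigma,\\1/2+\epsilon_{i,b}/4&\text{otherwise.}\end{cases}
\]
Define $R_j((a,y),a',b')=y_{a'}\mathbf 1\{a'\in\{a,j\}\}$. The second-step reward is $R_\sigma$. Let $\F_1$ consist of the constants $0$ and $1/2$, and let $\F_2=\{R_j:j\in[N]\}$. Since $Q_1^{\mu_i\times\nu}\equiv\frac12\mathbf 1\{i=\sigma\}$, realizability holds exactly.

\paragraph{The BEE dimension.}
Every roll-in has $a'=a$, where all $R_j$ agree. So $\mathsf E_2=0$. The rows of $\mathsf E_1$ are the pairs $(a,b)$, and its columns are the functions
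\[
(a,b)\mapsto v-m_i(a,b)\mathbf 1\{i\in\{a,j\}\},\qquad v\in\{0,1/2\},\quad i,j\in[N].
\]
Their nonzero values have modulus in $[1/4,3/4]$. Splitting into cases according to whether $i=j$ and whether $i=\sigma$, each support is empty, everything, $\{a=\sigma\}$, or $\{a\ne i\}$.

Consider a sequence of rows as in the definition. Necessarily $\epsilon'<3/4$, so the support of a witness contains at most $8$ earlier rows. Hence at most $9$ rows have witnesses with any one given support. A row after the first $17$ has witness support $\{a=\sigma\}$ or $\{a\ne i\}$. In the second case at least $9$ of the first $17$ rows have $a=i$, which determines $i$. The sequence therefore has length at most $17+9+9=35$.

\paragraph{The regret.}
The opponent plays $\nu_t$ in episode $t$. Draw $\sigma$ and the signs uniformly and independently. Consider a reference process in which $y_a=0$, the other coordinates are independent fair bits, and all rewards are zero.

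Each sign is used in only one episode. So, given $\sigma$, the real process can be coupled to agree with the reference process until the player first takes action $\sigma$. The reference process is independent of $\sigma$ and contains $2K$ actions of the player. Thus the player ever takes $\sigma$ with probability at most $2K/N=1/4$, even if it uses policies outside $\Pi$. Its expected total reward is at most $K/4$, whereas $\mu_\sigma$ earns $K/2$. The expected regret is at least $K/4$ on average over the family, and hence in some game.\qed

\end{document}
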